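# PolyShrink Is Competitive with Every Symmetric Shrinkage Estimator in Squared Error, and the Best Possible Factor Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Stine introduced the *PolyShrink* estimator and proved that its accumulated log-loss is within a constant factor of that of the best Bayes expert with a symmetric, unimodal prior. They supported its accuracy in squared error by simulation. We solve the competitive problem for squared error, against a much larger class of experts: all estimators that treat the predictors symmetrically and shrink each coefficient toward zero. For every coefficient vector, an explicit formula gives the smallest risk in this class up to absolute constants, and PolyShrink attains it. The bounds place no conditions on the coefficients, and their additive term does not grow with the dimension. We then find the best competitive factors. Against all shrinkage experts the factor is 2. Against Bayes experts it is approximately 1.71, the reciprocal of the least risk of Katz's estimator of a positive mean. One estimator attains both. With collinear predictors no constant factor is possible.

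**Keywords and phrases:** compound decision, empirical Bayes, oracle inequality, risk inflation, thresholding, total positivity.

## 1. Introduction

Suppose that a response follows a normal linear model with $p$ orthonormal predictors and unit error variance, as in wavelet regression. The least squares coefficients are sufficient, so the data reduce to
$$Y=\beta+Z,\qquad Z\sim N(0,I_p).$$
The excess squared error of an estimator $t(Y)$ in predicting a new copy of the response is
$$Q(\beta,t)=E\|t(Y)-\beta\|^2 .$$

Many estimators adapt to the unknown sparsity of $\beta$, and minimax theory does little to separate them. A more demanding question is whether one estimator can be nearly as good as all of its rivals at *every* $\beta$.

Foster and Stine [12] asked this question when the rivals are Bayes experts. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $\psi(y)=1/\{\sqrt2\,\pi(1+y^2/2)\}$, and put $g_\epsilon=(1-\epsilon)\phi+\epsilon\psi$. With $K=1+\lfloor\log_2p\rfloor$ and the grid $\mathcal E=\{2^{-K},\dots,1/4,1/2\}$, their PolyShrink estimator is
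$$\tilde\beta(Y)=Y+\nabla\log\sum_{\epsilon\in\mathcal E}\epsilon^{-1}\prod_{j=1}^pg_\epsilon(Y_j). \tag{1}$$
Their theorem concerns the log-loss of the mixture in (1), accumulated over past observations. They adopted this loss as a tractable substitute for the error of the next prediction. They also hoped that experts would give a scale fine enough to rank estimators, and they proposed searching for smaller competitive constants.

We carry out this program for squared error. Table 1 shows that the scale does separate the familiar methods.

**Table 1.** *The competitive ratio $\sup_\beta Q(\beta,\hat\beta)/\{1+\inf_tQ(\beta,t)\}$, where $t$ ranges over the shrinkage experts of Section 2.*

| Estimator | Order of the ratio |
|---|---|
| Hard thresholding at $\sqrt{2\log p}$ | at least $\log p$ |
| Soft thresholding with any data-driven threshold | at least $\log p$ |
| Hard thresholding at a fixed false discovery rate | at least $\log p$ |
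| Estimator (1) with a double exponential slab | at least $\sqrt{\log p}$ |
| PolyShrink | bounded |

Section 2 states the results, and Section 3 relates them to earlier work. Section 4 bounds the risk of experts from below, and Section 5 bounds the risk of PolyShrink from above. Section 6 obtains the sharp constants. The first appendix converts our estimator into a predictive distribution. The second contains the remaining proofs.

## 2. Competitive Analysis in Squared Error

Call $t$ a *shrinkage expert*, and write $t\in\mathcal S$, if

1. permuting or changing the signs of the coordinates of $Y$ does the same to $t(Y)$, and
2. $t_j(Y)$ lies between $0$ and $Y_j$ for every $j$.

Each $t_j$ may depend on all of the data. The class contains thresholding rules with symmetrically chosen thresholds, the lasso, SLOPE, the positive-part James–Stein estimator and PolyShrink itself. The best expert is chosen with knowledge of $\beta$.

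Let $\mathcal M$ be the class of symmetric, unimodal priors, with an atom allowed at zero. Write $\delta_\pi$ for the scalar posterior mean under $\pi$. The class $\mathcal B$ of *Bayes experts* consists of the posterior means when the $\beta_j$ are drawn independently from some $\pi\in\mathcal M$. We allow $\pi$ to be fixed, as in [12], or to have a prior of its own. Given the other observations, the prior of $\beta_j$ again belongs to $\mathcal M$. Since $0\le\delta_\pi(y)\le y$ for $y\ge0$ [12, Lemma 3], we have $\mathcal B\subset\mathcal S$.

Our bounds use an effective number of coefficients and the associated threshold,
$$k=1+\sum_j\min(\beta_j^2,1),\qquad \tau=\sqrt{2\log_+(p/k)} .$$
The expected cost of missing a coefficient $\mu$ with a threshold at $x$ is
$$m(\mu,x)=\mu^2P(|\mu+Z_1|\le x).$$

**Theorem 1.** *Define the bounding function*
$$B(\beta)=k+\sum_{j=1}^pm(\beta_j,\tau).$$
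*There are absolute constants $c,C>0$ such that*
$$(\forall p,\ \forall\beta,\ \forall t\in\mathcal S)\qquad 1+Q(\beta,t)\ge c\,B(\beta), \tag{2}$$
$$(\forall p,\ \forall\beta)\qquad Q(\beta,\tilde\beta)\le C\,B(\beta). \tag{3}$$
*Hence $Q(\beta,\tilde\beta)\le\omega_0+\omega_1\inf_{t\in\mathcal S}Q(\beta,t)$ for absolute constants $\omega_0$ and $\omega_1$.*

Up to these constants, PolyShrink inherits every risk bound that holds for any shrinkage expert, over any parameter space. Some additive term is necessary, because the expert $t=0$ has no risk at $\beta=0$.

To identify the best multiplier, let
$$\kappa_a(z)=z-\frac{\phi(a-z)}{\Phi(a-z)}$$
be the posterior mean under a flat prior on $(-\infty,a]$. This is a reflection of the estimator of Katz [19]. Define
$$r_*=\min_aE\,\kappa_a(Z_1)^2=\min_a\Big\{1-a\,E\frac{\phi(a+Z_1)}{\Phi(a+Z_1)}\Big\}.$$
The second form follows from Stein's identity. Numerically, $r_*\approx0.584$ and $1/r_*\approx1.71$.

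**Theorem 2.** *Let $(\mathcal C,r)$ denote either $(\mathcal S,1/2)$ or $(\mathcal B,r_*)$. There is an estimator $\hat\beta$, the same in both cases, such that for every $\eta>0$ and some finite $\omega_0(\eta)$,*
$$(\forall p,\ \forall\beta)\qquad Q(\beta,\hat\beta)\le\omega_0(\eta)+\Big(\frac1r+\eta\Big)\inf_{t\in\mathcal C}Q(\beta,t). \tag{4}$$
*Conversely, if the risk of an estimator is at most $\omega_0+\omega_1\inf_{t\in\mathcal C}Q(\beta,t)$ for all $\beta\in\mathbb R^p$, then $\omega_0+\omega_1rp\ge p$.*

Thus the factors 2 and $1/r_*$ cannot be lowered even if a remainder of size $o(p)$ is allowed. For $\mathcal B$, the converse uses only the original experts of [12].

The upper bound carries over to the log-loss of future observations. For a predictive distribution $q(\cdot\mid Y)$, let $L_v(\beta,q)$ be the expected divergence $E\,D(N(\beta,vI)\,\|\,q(\cdot\mid Y))$.

**Corollary.** *For every $v>0$ there is a predictive distribution $q$ such that, for all $\eta>0$, all $\beta$ and the predictive distribution $q_\pi$ of every Bayes expert,*
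$$L_v(\beta,q)\le\tfrac12\omega_0(\eta)\log(1+1/v)+(1/r_*+\eta)\,L_v(\beta,q_\pi).$$

Our last theorem shows that some restriction on the design is needed. For a general design $X$, the data are $X\beta+Z$ and the risk is $E\|X(\hat\beta-\beta)\|^2$.

**Theorem 3.** *For every $p\ge2$ and $\eta>0$ there is a design with $p$ equally correlated predictors that has the following property. Every estimator has risk at least $p-\eta$ at some $\beta$ where a Bayes expert has risk at most $1+\eta$.*

Least squares always has risk $p$, so on this design it is essentially as competitive as any estimator can be.

## 3. Connections

Donoho and Johnstone [10] and Foster and George [11] compare estimators with an oracle that knows which predictors to use. The best factor in that comparison is asymptotically $2\log p$. A shrinkage expert may know the sizes of all the coefficients, but symmetry hides their locations. Theorem 2 shows that this change replaces $2\log p$ by 2.

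Complexity penalties [3] give a pointwise bound of order
$$\min_d\Big\{\sum_{j>d}|\beta|_{(j)}^2+d\log(ep/d)\Big\}$$
plus a constant. Together with the adaptive minimax bounds of [1, 17], this charges a logarithm for each large coefficient, whereas $B(\beta)$ charges a constant. The disappearance of the logarithm for strong signals was studied by Ndaoud [20]. The probabilities of a miss that appear in $B$ also govern the testing boundary of Abraham, Castillo and Roquain [2]. The lower bounds in those papers are minimax over a class, while (2) holds at each $\beta$. Our control of the mixing weight parallels the likelihood analysis of Johnstone and Silverman [17]. Castillo and Mismer [7] found a different advantage of Cauchy over exponential slabs, in the spread of the posterior.

The closest results come from compound decision theory. There the benchmark is the best *separable* rule, which applies one function to every coordinate. Brown and Greenshtein [5] obtain a risk ratio tending to one when the benchmark exceeds a power of $p$. Jiang and Zhang [16] need only a benchmark of larger order than $(\log p)^5$. Both restrict the size of the coefficients. For bounded priors the additive regret has exact order $(\log p/\log\log p)^2$ [8, 21]. Separable and permutation-equivariant benchmarks are compared in [13, 14].

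Lemmas 7 and 8 below are of this known kind, and we include short proofs of the versions we need. Theorems 1 and 2 go further in three ways. The remainder is free of $p$, the coefficients are unrestricted, and the best constants in that setting are determined. These constants turn out to exceed one.

## 4. Lower Bounds for the Risk of Experts

From here on, $c$ and $C$ denote positive absolute constants that may change from line to line. The first lemma shows that a small shift of the threshold has little effect.

**Lemma 1.** *Fix $a>0$ and let $\Delta=a(\log x)/x$. As $x\to\infty$, uniformly in $\mu$,*
$$m(\mu,x+\Delta)\le(1+o(1))\,m(\mu,x-\Delta)+o(1)\min(\mu^2,1).$$

The second shows that, slightly below $\tau$, a symmetric estimator can do essentially no better than to report zero.

**Lemma 2.** *Let $\tau_-=\tau-8(\log\tau)/\tau$. As $\tau\to\infty$, uniformly in $p$, $\beta$ and $t\in\mathcal S$,*
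$$\sum_jE\big[(t_j-\beta_j)^2;\ |Y_j|\le\tau_-\big]\ge(1-o(1))\sum_jm(\beta_j,\tau_-).$$

The third gives the price that an expert pays for each coefficient.

**Lemma 3.** *(a) If $t\in\mathcal S$, then $E(t_j-\beta_j)^2\ge c\min(\beta_j^2,1)$.*

*(b) Let $(\mathcal C,r)$ be as in Theorem 2. As $|\beta_j|$ and $h$ tend to infinity,*
$$E\big[(t_j-\beta_j)^2;\ |Z_j|\le h\big]\ge r-o(1),$$
*uniformly in $p$, the other coefficients and $t\in\mathcal C$.*

These lemmas imply (2). By Lemma 3(a),
$$k\le1+C\,Q(\beta,t). \tag{5}$$
If $\tau$ is below a fixed constant, then $m(\mu,\tau)\le C\min(\mu^2,1)$, and so $B\le Ck$. Otherwise Lemmas 1 and 2 give $\sum_jm(\beta_j,\tau)\le2Q(\beta,t)+k$.

## 5. The Risk of the Mixture

For each $j$, give $\epsilon\in\mathcal E$ a weight $w_j(\epsilon)$ proportional to $\epsilon^{-1}\prod_{i\ne j}g_\epsilon(Y_i)$. Normalize the weights to sum to one, and let $\hat\epsilon_j=\sum_\epsilon\epsilon\,w_j(\epsilon)$. Since $g_\epsilon$ is affine in $\epsilon$, (1) becomes
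$$\tilde\beta_j=d(Y_j,\hat\epsilon_j),\qquad d(y,\epsilon)=\frac{\epsilon\psi(y)}{g_\epsilon(y)}\cdot\frac{y^3}{2+y^2}.$$
Here $\hat\epsilon_j$ is independent of $Y_j$, so the analysis reduces to a scalar bound and a bound on the weights.

The ratio $\psi/\phi$ increases in $|y|$. For $\epsilon\le1/2$, let $\lambda_\epsilon$ be the positive root of $\epsilon\psi=\phi$. It satisfies
$$\lambda_\epsilon>2,\qquad\lambda_\epsilon^2=2\log(1/\epsilon)+O(\log\lambda_\epsilon). \tag{6}$$
Define
$$\lambda_\epsilon^+=\lambda_\epsilon+\frac{2\log\lambda_\epsilon}{\lambda_\epsilon},\qquad\chi(\epsilon)=\int\frac{(g_\epsilon-\phi)^2}{g_\epsilon}=\int\frac{\phi^2}{g_\epsilon}-1 .$$

**Lemma 4.** *Let $\epsilon,\epsilon'\in(0,1/2]$ and $R=E\{d(\mu+Z_1,\epsilon')-\mu\}^2$.*

*(a) If $|\mu|\le1$, then $R\le C\{\mu^2+\chi(\epsilon')\}$.*

*(b) For all $\mu$, both $R\le C(1+\mu^2)$ and $R\le C\max(1,\epsilon/\epsilon')^2\{1+m(\mu,\lambda_\epsilon^+)\}$.*

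Call $\epsilon\in\mathcal E$ *supported* if $p\epsilon\le1$, or if at least $100p\epsilon$ coefficients satisfy $|\beta_i|\ge\lambda_\epsilon-1$.

**Lemma 5.** *For every $j$, $E\chi(\hat\epsilon_j)\le Ck/p$. If $\epsilon$ is supported, then $E(\epsilon/\hat\epsilon_j)^2\le C$.*

We now prove (3). By Lemmas 4(a) and 5, the coordinates with $|\beta_j|\le1$ contribute at most $Ck$. Fewer than $k$ coordinates remain. Order them so that $|\beta_1|\ge|\beta_2|\ge\cdots$, and let $R_i$ be the risk in coordinate $i$.

Let $\epsilon(i)$ be the largest grid point not exceeding $i/(100p)$, or the smallest grid point if there is none. Then $\epsilon(i)\ge i/(200p)$, and $\epsilon(i)$ is supported whenever $|\beta_i|\ge\lambda_{\epsilon(i)}-1$. Lemmas 4(b) and 5 give
$$R_i\le C\{1+m(\beta_i,\lambda^+_{\epsilon(i)})\}\qquad\text{if }|\beta_i|\ge\lambda_{\epsilon(i)}-1. \tag{7}$$
We always have $m(\mu,x)\le2x^2+2$ and $R_i\le C(1+\beta_i^2)$. Whether or not (7) applies, it follows that
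$$R_i\le C\lambda_{\epsilon(i)}^2\le C\log(ep/i). \tag{8}$$

If $\tau$ is below a fixed constant, the sum of (8) is at most $Cp\le Ck$, and we are done. For large $\tau$ there are three groups.

* The indices $i\le k/\tau^2$ contribute at most $C(k/\tau^2)\log(e^2p\tau^2/k)\le Ck$, by (8).
* If $i>k/\tau^2$ and $|\beta_i|\le\tau$, then $\beta_i^2\le3m(\beta_i,\tau)$. Hence $R_i\le C\{1+m(\beta_i,\tau)\}$.
* If $i>k/\tau^2$ and $|\beta_i|>\tau$, then (6) gives $\lambda^+_{\epsilon(i)}\le\tau+C(\log\tau)/\tau\le\tau+1$. Thus (7) applies, and Lemma 1 again gives $R_i\le C\{1+m(\beta_i,\tau)\}$.

Summing over the groups completes the proof of Theorem 1. □

## 6. Proof of Theorems 2 and 3

We prove a more detailed form of (4). Let $\ell=\log p$, and let $N$ count the coefficients with $|\beta_j|\ge\sqrt\ell$. For $t\in\mathcal C$, write $Q=Q(\beta,t)$ and $T=Q+(1-r)N$. We show that as $p\to\infty$, uniformly in $\beta$ and $t$,
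$$Q(\beta,\hat\beta)\le(1+o(1))\,T+o(1). \tag{9}$$
In particular, the competitive factor is one unless large coefficients account for a fixed share of the expert's risk.

Lemma 3(b) gives $Q\ge(r-o(1))N$, so $T\le(1/r+o(1))Q$. Our estimator stays within a bounded distance of $Y$ for each $p$. Finitely many values of $p$ can therefore be absorbed into $\omega_0(\eta)$, and (9) implies (4). For small $p$ we simply take $\hat\beta=Y$.

### The estimator

We combine two fits. The first, $\hat\beta^H$, is hard thresholding at $\tau_H=\sqrt{2\ell+2\log\ell}$.

The second, $\hat\beta^R$, regresses one copy of the data on another, an idea taken from [6, 15]. Independently of the data, draw $W\sim N(0,I_p)$ and draw $A$ uniformly from $\{2\ell,4\ell,\dots,2\lceil\ell\rceil\ell\}$. The vectors
$$Y'=Y+\ell^{-3/2}W,\qquad Y''=Y-\ell^{3/2}W$$
are independent with mean $\beta$. Cut the line into bins of a common width between $\ell^{-2}/2$ and $\ell^{-2}$, with $\pm A$ among the endpoints. If $|Y_j'|\le A$, let $\hat\beta_j^R$ be the average of $Y_i''$ over all $i$ for which $Y_i'$ shares the bin of $Y_j'$. Otherwise let $\hat\beta_j^R=Y_j$. Then clip $\hat\beta_j^R$ to $[Y_j-\ell,Y_j+\ell]$.

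Finally, set
$$\hat\beta=\begin{cases}\hat\beta^H&\text{if }\|\hat\beta^H-\hat\beta^R\|^2\le\ell^9,\\ \hat\beta^R&\text{otherwise.}\end{cases}$$
The exponents are chosen to simplify the proof and are not meant for practice. Averaging over $W$ and $A$ gives a nonrandomized estimator with no greater risk.

Call an event *typical* if its complement has probability at most $e^{-c\ell^2}$. Every loss below is at most $2p\ell^2+2\|Z\|^2$, so atypical events contribute $o(1)$ to the risk. Typically all $|Z_j|$ and $|Y_j'-\beta_j|$ are less than $\ell$, in which case clipping can only help. By Bernstein's inequality, a sum $G$ of independent terms in $[0,b]$ typically satisfies
$$G\le(1+1/\ell)\,EG+Cb\ell^3. \tag{10}$$

### The upper bound

**Lemma 6.** *If $Q\le\ell^{10}$, then $Q(\beta,\hat\beta^H)\le(1+o(1))T+o(1)$, and typically $\|\hat\beta^H-\beta\|^2\le(1+o(1))T+C\ell^5$.*

*Proof.* By (5), each of $\tau_-$, $\tau$ and $\tau_H$ equals $\sqrt{2\ell}+O(\log\ell/\sqrt\ell)$. The risk in coordinate $j$ is $m(\beta_j,\tau_H)+e_j$, where $e_j=E[Z_j^2;|Y_j|>\tau_H]\le1$.

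Put $h=\sqrt{\log\tau}$ and $J=\{j:|\beta_j|>\tau_-+h\}$. For $j\notin J$ the term $e_j$ is negligible:

* If $|\beta_j|\le1/\tau$, then $e_j\le C\tau\phi(\tau_H)=o(1/p)$.
* If $1/\tau<|\beta_j|<\tau/2$, then $e_j=o(\tau^{-2})$, which is $o(1)\min(\beta_j^2,1)$.
* If $\tau/2\le|\beta_j|\le\tau_-+h$, then $m(\beta_j,\tau_-)\ge c\tau^2\Phi(-h)\to\infty$.

With $F=\sum_jm(\beta_j,\tau_-)$, Lemma 1 now gives
$$Q(\beta,\hat\beta^H)\le(1+o(1))F+|J|+o(k).$$
For $j\in J$, the events $|Z_j|\le h$ and $|Y_j|\le\tau_-$ are disjoint. The bounds in Lemmas 2 and 3(b) therefore add:
$$Q\ge(1-o(1))F+(r-o(1))|J|.$$
Since $|J|\le N$, these inequalities and (5) prove the first claim. The second follows from (10), because the loss in coordinate $j$ is at most $4\ell^2$ when $|Z_j|\le\ell$. □

**Lemma 7.** *Suppose that $|\beta_j|\le a$ for all $j$ in a set $S$, and let $\rho=\min_f\sum_{j\in S}E\{f(Y_j)-\beta_j\}^2$. Then for every $t\in\mathcal S$,*
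$$\sum_{j\in S}E(t_j-\beta_j)^2\ge\rho-12a\sqrt\rho .$$

**Lemma 8.** *Let $n_A=\#\{j:A-\ell<|\beta_j|\le A+\ell\}$. Then $n_A\le k$ and $En_A\le k/\ell$. Typically,*
$$\|\hat\beta^R-\beta\|^2\le(1+o(1))T+2n_A+C\ell^7 .$$

*Proof.* The bounds on $n_A$ hold because the intervals for different values of $A$ are disjoint and lie above 1.

Condition on $A$. Let $S=\{j:|\beta_j|\le A+\ell\}$, and let $Q_S$ be the risk of $t$ on $S$. Take $\rho$ and its minimizer $f$ from Lemma 7. Then $|f|\le A+\ell\le C\ell^2$ and
$$\rho\le(1+2/\ell)Q_S+C\ell^5 .$$

Typically, every coordinate with $|Y_j'|\le A$ belongs to $S$. Given $Y'$, the fit on these coordinates projects $Y''$ onto a space of dimension at most $C\ell^4$. Let $\bar f$ be the step function obtained by averaging $f$ over each bin. The loss of the projection is at most
$$\sum_{j\in S}\{\bar f(Y_j')-\beta_j\}^2+(1+\ell^3)V,$$
where, given $Y'$, $V$ is chi-squared with at most $C\ell^4$ degrees of freedom. The last term is typically at most $C\ell^7$.

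Consider a point drawn uniformly from the bin of $Y_j'$. Its density is at most $(1+C/\ell)\phi(y-\beta_j)$ on $|y-\beta_j|\le\ell$, and it typically falls in this range. By Jensen's inequality, the displayed sum has mean at most $(1+C/\ell)\rho+o(1)$. By (10), it is typically at most $(1+o(1))Q_S+C\ell^7$.

The other coordinates typically have $|\beta_j|>A-\ell$, and each has loss $Z_j^2$. Their total loss is typically at most $(1+1/\ell)(|S^c|+n_A)+C\ell^5$. To finish, note that $|S^c|\le N$ and that $Q\ge Q_S+(r-o(1))|S^c|$ by Lemma 3(b). □

There are now three cases. In each, $Q\le T\le CQ$.

* If $Q\le\ell^8$, both losses are typically at most $C\ell^8$. Then $\hat\beta=\hat\beta^H$, and Lemma 6 gives (9).
* If $\ell^8<Q\le\ell^{10}$, both losses are typically at most $(1+o(1))T+2n_A$.
* If $Q>\ell^{10}$, then $\|\hat\beta-\hat\beta^R\|^2\le\ell^9=o(T)$. The loss of $\hat\beta$ is typically at most $(1+o(1))(T+2n_A)$.

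In the last two cases $En_A=o(T)$. This proves (9).

### The converse

An expert gains its advantage by making the prior drop sharply just beyond each large coefficient. For a design $X$ of rank $p$, let $\bar u(Z)$ be the mean of the density proportional to $\exp(-\|Xu-Z\|^2/2)$ on the orthant $\{u:u_j\le a\text{ for all }j\}$. Put $\Gamma_X(a)=E\|X\bar u(Z)\|^2$.

**Lemma 9.** *Fix $X$, $a$, $\eta>0$ and an estimator. There are vectors $\beta^D=(D,2D,\dots,pD)+O(1)$ at which the estimator has risk at least $p-\eta$. For all large $D$, some Bayes expert with a fixed $\pi\in\mathcal M$ has risk at most $\Gamma_X(a)+\eta$ at $\beta^D$.*

For $X=I$ we have $\Gamma_X(a)=p\,E\kappa_a(Z_1)^2$. This proves the converse in Theorem 2 for $\mathcal B$.

For $\mathcal S$, let $b(y)$ be the coordinate of $\beta^D$ nearest to $y$, and take $t_j=\operatorname{sign}(Y_j)\min\{|Y_j|,b(|Y_j|)\}$. As $D\to\infty$, its risk in each coordinate tends to $E\min(Z_1,0)^2=1/2$. This completes the proof of Theorem 2. □

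For Theorem 3, let $X$ consist of a row of ones followed by $\zeta I_p$, and let $Z_0$ be the noise in the first row. As $\zeta\to0$, the posterior density of $s=pa-\sum_ju_j$ becomes proportional to
$$s^{p-1}\phi(s-pa+Z_0),\qquad s>0.$$
Integration by parts shows that the posterior mean of $\sum_ju_j$ tends to $Z_0-(p-1)E(1/s\mid Z_0)$. The other coordinates of $X\bar u$ tend to zero. The bound (12) in the appendix justifies passing to the limit in the risk, so
$$\Gamma_X(a)\to E\{Z_0-(p-1)E(1/s\mid Z_0)\}^2 .$$
By the monotone likelihood ratio, $E(1/s\mid Z_0)$ decreases as $a$ increases, and it tends to zero. The right side therefore tends to 1. Choose $a$ large, then $\zeta$ small, and apply Lemma 9. □

## Appendix: Calculating the Predictor

We prove the Corollary. Let $U_s$ be Brownian motion with drift $\beta$, with $U_1=Y$, and put $s_1=1+1/v$. The future observation can be represented as $v(U_{s_1}-U_1)$.

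Using the nonrandomized form of $\hat\beta$, set $b_s(u)=s^{-1/2}\hat\beta(u/\sqrt s)$. This function has linear growth. Continue the process from time 1 with drift $b_s(U_s)$, and let $q(\cdot\mid Y)$ be the resulting law of $v(U_{s_1}-U_1)$. Girsanov's formula and the data-processing inequality give
$$L_v(\beta,q)\le\frac12\int_1^{s_1}Q(\sqrt s\,\beta,\hat\beta)\,\frac{ds}s .$$
For a Bayes predictive distribution, the same formula holds with equality when $\hat\beta$ is replaced by the posterior mean of $\sqrt s\,\beta$ [4]. Since $\mathcal M$ is closed under rescaling, we may apply (4) at each $s$ and integrate. □

## Appendix: Proofs

### A.1. Preliminaries

**Proof of Lemma 1.** Take $\mu\ge0$ and put $u=3\sqrt{\log x}$. If $\mu\ge x+u$, then $\mu^2\Phi(x+\Delta-\mu)=o(1)$ uniformly.

If $\mu<x+u$, then $P(|\mu+Z_1|\le x-\Delta)=(1-o(1))\Phi(x-\Delta-\mu)$. Also $(\log\Phi)'(z)\le1+\max(-z,0)$, so
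$$\frac{\Phi(x+\Delta-\mu)}{\Phi(x-\Delta-\mu)}\le e^{2\Delta(2+u)}\to1 .\qquad\square$$

**Proof of Lemma 7.** Permute the coefficients in $S$ uniformly at random, and call the result $\theta$. This does not change the risk of $t$ on $S$. That risk is at least $\sum_SE(F_j-\theta_j)^2$, where $F_j=E(\theta_j\mid Y)$.

The minimizer in the definition of $\rho$ is $f(Y_j)=E(\theta_j\mid Y_j)$. With $\xi_j=\theta_j-f(Y_j)$, orthogonality gives
$$\rho-\sum_SE(F_j-\theta_j)^2=E\sum_S\xi_jF_j .$$
Exchanging two coefficients in the likelihood shows that $Y_i\ge Y_j$ implies $F_i\ge F_j$ for $i,j\in S$. Since $|F_j|\le a$, summation by parts yields
$$\sum_S\xi_jF_j\le3a\sup_x\Big|\sum_S\xi_j\,1\{Y_j>x\}\Big| .$$

The supremum does not depend on the labels, so we may undo the permutation. The summands are then independent, and their sum has mean zero for each $x$. Symmetrization with random signs, followed by Doob's inequality in the order of the $Y_j$, bounds the expected supremum by $4E(\sum_S\xi_j^2)^{1/2}\le4\sqrt\rho$. □

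### A.2. Lower Bounds

**Proof of Lemma 2.** Replace $\beta$ by a uniformly random signed permutation $\theta$. Neither side changes. Call coordinate $i$ *active* if $|\theta_i|>\tau^{-2}$. At most $k\tau^4$ coordinates are active.

Given $Y$, an assignment of the magnitudes has probability proportional to $\prod_i\cosh(|\theta_i|Y_i)$. For $b\ge b'\ge0$ and $y\ge y'\ge0$,
$$\cosh(by)\cosh(b'y')\ge\cosh(by')\cosh(b'y).$$
Hence the posterior probabilities of being active are ordered in the same way as the $|Y_i|$. Their sum is at most $k\tau^4$.

Let $G_j$ be the event that at least $k\tau^6$ of the other coordinates have $|Y_i|>\tau_-$. On $G_j\cap\{|Y_j|\le\tau_-\}$, coordinate $j$ is therefore active with posterior probability at most $\tau^{-2}$. If it is inactive, then $\tanh^2(|\theta_j|Y_j)\le\tau^{-2}$. On this event the Cauchy–Schwarz inequality gives
$$E(\theta_j\mid Y)^2=E\{|\theta_j|\tanh(|\theta_j|Y_j)\mid Y\}^2\le2\tau^{-2}E(\theta_j^2\mid Y).$$
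It follows that $E\{(t_j-\theta_j)^2\mid Y\}\ge(1-2\tau^{-2})E(\theta_j^2\mid Y)$ there.

Given $\theta$ and $Y_j$, the count defining $G_j$ dominates a binomial variable with mean $2(p-1)\Phi(-\tau_-)\ge ck\tau^7$. Thus $P(G_j\mid\theta,Y_j)\to1$ uniformly. Take expectations and sum over $j$. □

**Proof of Lemma 3.** Suppose that $\mu=\beta_j>0$. If $Z_j<0$, then $t_j\le\max(Y_j,0)$, so $\mu-t_j\ge\min(\mu,|Z_j|)$. This proves (a), and also (b) for $\mathcal S$.

For $\mathcal B$, condition on the other observations, so that $t_j=\delta_\pi(Y_j)$ with $\pi\in\mathcal M$. We may assume $h\le\mu$. We show that $\delta_\pi$ is dominated, for every $y\in[0,\mu+h]$, by the rule of a uniform prior.

Let $U_b$ be uniform on $[-b,b]$, with posterior mean $\delta_b$ and marginal density $\phi_b$. The marginal density under $\pi$ is
$$\phi_\pi(y)=\phi(y)\int\cosh(xy)\,e^{-x^2/2}\,d\pi(x),$$
and $\delta_\pi-\delta_b$ is the derivative of $\log(\phi_\pi/\phi_b)$.

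The kernel $\cosh(xy)=\sum_nx^{2n}y^{2n}/(2n)!$ is totally positive on $[0,\infty)^2$, being a composition of power kernels. Such a kernel cannot increase the number of sign changes, and it preserves the order of the signs when that number is preserved [18, Chapter 5].

For $\alpha>0$, the signs of $\pi-\alpha U_b$ on $[0,\infty)$ form a subsequence of $(+,-,+)$. So $\phi_\pi-\alpha\phi_b$ never shows the pattern $(-,+,-)$. Thus $\phi_\pi/\phi_b$ cannot rise and later fall, which means that
$$\delta_\pi-\delta_b\ \text{ is never positive at one point of }[0,\infty)\text{ and negative at a later one.} \tag{11}$$

For $y>0$, $\delta_b(y)$ increases strictly and continuously from 0 to $y$ as $b$ runs over $(0,\infty)$. Also $\delta_\pi(y)<y$, and both rules are nondec\-reasing in $y$.

Suppose first that $\delta_\pi(y_0)=\mu$ for some $y_0\le\mu+h$. Choose $b$ with $\delta_b(y_0)=\mu$. Apply (11) with $b'$ in place of $b$, and let $b'\to b$ from each side. This gives
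$$\delta_\pi\le\delta_b\le\mu\ \text{ on }[0,y_0],\qquad\delta_\pi\ge\delta_b\ge\mu\ \text{ on }[y_0,\infty).$$
If there is no such $y_0$, choose $b$ with $\delta_b(\mu+h)=\mu$. Then (11) gives $\delta_\pi\le\delta_b\le\mu$ on $[0,\mu+h]$. In either case,
$$|\delta_\pi-\mu|\ge|\delta_b-\mu|\quad\text{on }[0,\mu+h].$$

Now $\delta_b(\mu+z)-\mu$ is the mean of $N(z,1)$ truncated to $[-b-\mu,b-\mu]$. Along any sequence with $\mu,h\to\infty$, pass to a subsequence on which $b-\mu\to a\in[-\infty,\infty]$. The truncated mean tends to $\kappa_a(z)$ if $a$ is finite, to $z$ if $a=\infty$, and to $-\infty$ if $a=-\infty$. Fatou's lemma gives a lower limit of at least $r_*$ in each case. □

**Proof of Lemma 9.** Under a smooth prior with Fisher information $JI$, the van Trees inequality [9] bounds the Bayes risk below by $\operatorname{tr}\{X^tX(X^tX+JI)^{-1}\}$. A cube of side $L$ carries such a prior with $J\le C/L^2$. For one sufficiently large $L$, every cube of side $L$ therefore contains a point where the risk is at least $p-\eta$. Choose $\beta=\beta^D$ from the cube centered at $(D,\dots,pD)$.

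For $0<\gamma<1$, let $\pi$ have density proportional to
$$\gamma^{\#\{j\,:\,\beta_j+a<|x|\}},\qquad|x|\le(p+1)D .$$
Then $\pi\in\mathcal M$. Center the expert's parameter at $\beta$, and call the deviation $u$. After rescaling by a constant, the prior density $w(u)$ converges boundedly to $\prod_j\gamma^{1\{u_j>a\}}$ as $D\to\infty$. This in turn converges to the indicator of the orthant as $\gamma\to0$. The posterior mean thus tends to $\bar u(Z)$ for every $Z$.

It remains to dominate the loss. Along each limit, $w$ is uniformly bounded and equals 1 on a fixed unit cube inside the orthant. By Jensen's inequality,
$$e^{\|XE(u\mid Z)\|^2/8}\le\frac{\int w(u)\,e^{\|Xu\|^2/8-\|Xu-Z\|^2/2}\,du}{\int w(u)\,e^{-\|Xu-Z\|^2/2}\,du}\le e^{C'(1+\|Z\|^2)}. \tag{12}$$
Here we used $\|Xu-Z\|^2\ge\|Xu\|^2/2-\|Z\|^2$, and $C'$ stays fixed along the limit. Dominated convergence completes the proof. □

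For the orthant prior and the design of Theorem 3, (12) is also uniform in $\zeta\le1$. The reason is that $\exp\{-(\sum_ju_j)^2/8\}$ is integrable on the orthant.

### A.3. Upper Bounds

**Proof of Lemma 4.** Write $d(y)=d(y,\epsilon')$, $P(y)=\epsilon'\psi(y)/g_{\epsilon'}(y)$ and $z=Z_1$.

(a) For $|\mu|\le1$ we have $\cosh(\mu y)\le1+\mu^2\cosh y$. Since $d^2$ is even and at most $y^2$,
$$E\,d(\mu+z)^2\le E\,d(z)^2+C\mu^2 .$$
Let $\lambda=\lambda_{\epsilon'}$. The inequality $P\le\min(1,2\epsilon'\psi/\phi)$ gives
$$E\,d(z)^2\le2\int_\lambda^\infty y^2\phi+8\epsilon'^2\int_0^\lambda\frac{y^2\psi^2}{\phi}\le C\lambda\phi(\lambda)\le\frac{C\epsilon'}\lambda .$$
For $y\ge2$, $(\log(\psi/\phi))'=y^3/(2+y^2)\ge y/2$. Hence $\epsilon'\psi\ge20\phi$ for $y\ge2\lambda$, and
$$\chi(\epsilon')\ge\tfrac12\int_{2\lambda}^\infty\epsilon'\psi\ge\frac{c\epsilon'}\lambda .$$
These bounds prove (a). The last step is where the Cauchy tail is needed.

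(b) With $y=\mu+z$,
$$d-\mu=Pz-P\,\frac{2y}{2+y^2}-(1-P)\mu ,$$
so $R\le C+3\mu^2E(1-P)^2$. This gives the first bound.

For the second, the same derivative estimate shows that
$$(1-P)^2\le\max(1,\epsilon/\epsilon')^2\min\big\{1,e^{-(y^2-\lambda_\epsilon^2)/2}\big\}.$$
Apart from the first factor, the region $|y|\le\lambda_\epsilon^+$ contributes at most $m(\mu,\lambda_\epsilon^+)$ to $\mu^2E(1-P)^2$. On its complement, $y^2e^{-(y^2-\lambda_\epsilon^2)/2}\le C$ and $\mu^2\le2y^2+2z^2$, so the contribution is bounded. □

**Proof of Lemma 5.** The function $\chi$ is convex, with $\chi(0)=0$ and $\chi(\epsilon)\le2\epsilon$. For $\epsilon\le1/4$ we also have $g_{2\epsilon}\ge\frac23g_\epsilon$. Consequently
$$2\chi(\epsilon)\le\chi(2\epsilon)\le6\chi(\epsilon). \tag{13}$$

The ratio $H=g_{2\epsilon}/g_\epsilon=2-\phi/g_\epsilon$ is even, lies in $[0,2]$, and satisfies $EH(Z_1)=1-\chi(\epsilon)$. Therefore
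$$EH(\mu+Z_1)=e^{-\mu^2/2}E\{H(Z_1)\cosh(\mu Z_1)\}\le1-\chi(\epsilon)+2\min(\mu^2,1).$$
By independence,
$$E\,w_j(2\epsilon)\le\prod_{i\ne j}EH(Y_i)\le\exp\{2k-p\chi(2\epsilon)/6\}.$$
By convexity, $p\chi(\hat\epsilon_j)\le\sum_\epsilon w_j(\epsilon)x_\epsilon$, where $x_\epsilon=p\chi(\epsilon)$. The terms with $x_\epsilon\le24k$, which include the smallest grid point, total at most $24k$. The others have expected sum at most $\sum x_\epsilon e^{-x_\epsilon/12}$. This is bounded, because the $x_\epsilon$ at least double from one grid point to the next. The first claim follows.

For the second, every grid point is at least $1/(2p)$, so we may assume $p\epsilon>1$. If $\epsilon'\le\epsilon/2$, then
$$\frac{g_{\epsilon'}(y)}{g_\epsilon(y)}\le(1+2\epsilon)\Big(1-\tfrac14\,1\{|y|\ge\lambda_\epsilon\}\Big).$$
At least $100p\epsilon-1$ indices $i\ne j$ have $P(|Y_i|\ge\lambda_\epsilon)\ge\Phi(-1)>4/27$. Thus
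$$E\,w_j(\epsilon')\le\frac\epsilon{\epsilon'}\exp\Big\{2p\epsilon-\frac{100p\epsilon-1}{27}\Big\}\le\frac\epsilon{\epsilon'}\,e^{-p\epsilon}.$$
Jensen's inequality now gives
$$E(\epsilon/\hat\epsilon_j)^2\le1+e^{-p\epsilon}\sum_{\epsilon'<\epsilon}(\epsilon/\epsilon')^3\le1+2(2p\epsilon)^3e^{-p\epsilon}\le C.\qquad\square$$

### A.4. The Entries of Table 1

Since $\tilde\beta\in\mathcal S$, it suffices by (3) to compare each risk with $B(\beta)$.

*Hard thresholding.* If every $\beta_j=\sqrt{\log p}$, the risk is of order $p\log p$, while $B=p+1$.

*Soft thresholding.* Take one coefficient equal to $10\sqrt{\log p}$ and the rest zero, so that $B=O(1)$. With probability tending to one, a threshold above $\sqrt{\log p}$ loses $c\log p$ on that coefficient. A smaller threshold loses $c\log p$ on the largest noise coordinate.

*False discovery rate $q$.* At $\beta=0$ we have $B=1$. With probability at least $1-e^{-q}$, some coordinate has $p$-value below $q/p$. It is retained, at a cost of order $\log p$.

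*Exponential slab.* Let $\psi$ be the convolution of $\phi$ with a standard double exponential density. Then $\psi(y)\asymp e^{-|y|}$ and $|\psi'/\psi|\le1$. Splitting the integral at $\lambda_\epsilon$ gives $\chi(\epsilon)\asymp\phi(\lambda_\epsilon)$ for small $\epsilon$.

Let $n_0=\lfloor\sqrt p\rfloor$ coefficients tend to infinity and set the rest to zero, so that $B\to n_0+1$. Let $\epsilon_*$ be the largest grid point with $p\chi(\epsilon_*)\le n_0$. By (13), $p\chi(\epsilon_*)\ge n_0/6$, and so $\lambda_{\epsilon_*}\asymp\sqrt{\log p}$.

The mean of $g_{\epsilon/2}/g_\epsilon$ equals $1+\chi(\epsilon)/2$ at a zero coefficient and tends to $1/2$ at a large one. For a zero coefficient $j$ and $\epsilon\le\epsilon_*$, it follows that $Ew_j(\epsilon/2)\le2(0.9)^{n_0}$. Hence $\hat\epsilon_j\ge\epsilon_*/2$ with probability tending to one. The zero coefficients then contribute a risk of at least
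$$cp\,\lambda_{\epsilon_*}\phi(\lambda_{\epsilon_*})\ge c\,n_0\sqrt{\log p}.\qquad\square$$
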